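\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eul}{\mathsf{e}}
\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\pqe}{\mathrm{PQE}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ddptime}{\text{d-D}(\mathrm{PTIME})}
\newcommand{\ddpsize}{\text{d-D}(\mathrm{PSIZE})}

\title{A Short Proof that $\HH$-Queries of Zero Euler Characteristic\\
Have Small Deterministic Decomposable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\HH$-queries are a standard test case for comparing lifted inference with
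knowledge compilation on probabilistic databases. Each is specified by a
Boolean function~$\varphi$. Monet proved that, for every fixed $\varphi$ of
Euler characteristic zero, the lineage of the query can be compiled in
polynomial time into a deterministic decomposable circuit. This covers all the
$\HH$-queries that are safe unions of conjunctive queries. We give a short,
self-contained proof of this theorem. We pair the even satisfying valuations
of~$\varphi$ with the odd ones, arbitrarily, and compile each pair on its own
by cutting a Gray code, as in Gomory's solution of the mutilated chessboard
problem. The resulting circuit has an explicit form: it is a deterministic
disjunction of negated d-DNNFs, of size linear in the database.
\end{abstract}

\section{Introduction}

In a tuple-independent database, every tuple is present with a given
probability, independently of the others. Dalvi and Suciu~\cite{DS12} showed
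that computing the probability of a fixed union of conjunctive queries (UCQ) is
in polynomial time if the query is \emph{safe}, and is \#P-hard otherwise. Their
algorithm is \emph{extensional}: it works on the query, and depends on hard
terms cancelling in inclusion--exclusion. The \emph{intensional} approach
instead compiles the lineage of the query into a circuit from which the
probability can be read off.

The $\HH$-queries $Q_\varphi$ have long served to compare the two approaches.
Some safe ones require exponentially large decision-DNNFs~\cite{BLRS17} and
structured d-DNNFs~\cite{BS17}. Nevertheless, Monet~\cite{Mon20} showed that
$Q_\varphi$ can be compiled in polynomial time into a deterministic decomposable
circuit (d-D) whenever $\varphi$ has zero Euler characteristic, and that all
safe UCQs among the $\HH$-queries meet this condition.

\paragraph{Contributions.}
We give a simpler proof of Monet's theorem, for all $\varphi$ of zero Euler
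characteristic, monotone or not. View the valuations as the vertices of a
hypercube. The proof consists of three observations.
\begin{enumerate}
\item If the satisfying valuations form an edge of the hypercube, then one scan
of the database evaluates the query with constant memory. This gives a d-DNNF.
\item Deleting an even and an odd valuation from a Gray code leaves two arcs,
each with an even number of vertices. So such a pair is the complement of a
disjoint union of edges.
\item A function of zero Euler characteristic is a disjoint union of such pairs.
\end{enumerate}
The first two are Lemmas~\ref{lem:edge} and~\ref{lem:gomory}, and the third is
the definition of the Euler characteristic. No outside result is needed. To
deduce the statement about safe UCQs, we quote only the safety criterion
of~\cite{DS12}. We also recover, in a few lines, Monet's equivalences between
queries of equal Euler characteristic.

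\paragraph{The difference with~\cite{Mon20}.}
Monet rewrites $\varphi$ into the false function by adding and removing edges.
Each move has to be legal for the current function. A \emph{fetching lemma}
therefore finds two satisfying valuations of opposite parity joined by an
unobstructed path, a \emph{chaining lemma} erases them, and an induction repeats
the process. A second induction turns the moves into a circuit, by way of
\emph{templates} and \emph{fragmentable} functions. The extension by Amarilli,
Monet and Suciu~\cite[Section~6]{AMS24} reuses the same two lemmas, and we know
of no other proof.

Our point is that a pair can be compiled without looking at the rest
of~$\varphi$. There are then no obstructions to avoid, and every pairing works.
The rewriting system, the two lemmas, the templates and both inductions are
replaced by the single formula~\eqref{eq:main}. The circuit is simpler too.
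In~\cite{Mon20}, each removal wraps the circuit built so far in two more
negations. Ours has one layer of negations, apart from those on variables.

\paragraph{Ideas taken from earlier work.}
Edges were first used as building blocks by Monet and Olteanu~\cite{MO18}, and
Monet~\cite{Mon20} credits Van den Broeck and Olteanu with the idea of using
negation. Observation~1 is known~\cite{JS13,FO16}; we prove it directly, with
essentially the tuple order from the appendix of~\cite{Mon20}. Observation~2 is
Gomory's argument for tiling a chessboard that has lost a black and a white
square (see~\cite{Hon73}), applied to the Gray code~\cite{Gra53}. Its instance
for two opposite corners of the $3$-cube, together with a similar scan, appears
in the work of Arenas, Broadrick, Liew and Van den
Broeck~\cite[Proposition~5.1]{ABLV26} on negating d-DNNFs. What we contribute is
the reduction of the whole theorem to these two elementary facts.

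\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:h} defines the
$\HH$-queries and relates safety to the Euler characteristic. The proof of the
main theorem occupies Sections~\ref{sec:edge} and~\ref{sec:upper}.
Section~\ref{sec:equiv} treats the equivalences, and Section~\ref{sec:end}
concludes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Boolean functions.}
Throughout, $k\geq1$ is fixed and $V=\{0,\dots,k\}$. A \emph{valuation} is a
subset of~$V$; it is \emph{even} or \emph{odd} according to its size. We
identify a Boolean function on $V$ with its set $\varphi\subseteq 2^V$ of
satisfying valuations. Its \emph{Euler characteristic} is
\[
  \eul(\varphi)=\sum_{\nu\in\varphi}(-1)^{|\nu|}.
\]
We call $\varphi$ \emph{degenerate} if there is a variable on which it does not
depend. An \emph{edge} is a set $\{\nu,\nu\cup\{l\}\}$ with $l\in V\setminus\nu$.
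A \emph{mixed pair} is a set consisting of one even and one odd valuation.

\paragraph{Databases and lineages.}
A database $D$ is a finite set of tuples. The \emph{lineage} $\lin(Q,D)$ of a
Boolean query $Q$ is the Boolean function whose variables are the tuples of~$D$
and which is true on $X\subseteq D$ exactly when $X\models Q$. The problem
$\pqe(Q)$ asks for the probability that $X\models Q$, given $D$ and a rational
probability with which each tuple is independently put in~$X$. The query is
always fixed, so complexity is measured in the data alone.

\paragraph{Circuits.}
Circuits have $\land$-, $\lor$- and $\lnot$-gates. The empty conjunction and the
empty disjunction serve as constants. An $\land$-gate is \emph{decomposable} if
no variable occurs below two of its inputs. An $\lor$-gate is
\emph{deterministic} if no assignment makes two of its inputs true. A
\emph{d-D} is a circuit in which all $\land$- and $\lor$-gates have these
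properties, and a \emph{d-DNNF} is a d-D that negates only variables. The
probability of a d-D is obtained by reading $\land,\lor,\lnot$ as product, sum
and $p\mapsto1-p$. We write $Q\in\ddptime$ if a d-D for $\lin(Q,D)$ can be
computed from $D$ in polynomial time, and $Q\in\ddpsize$ if one of polynomial
size always exists.

\section{The $\HH$-queries}
\label{sec:h}

We first recall the queries, and then determine which of the monotone ones are
safe. The second part is needed only for Corollary~\ref{cor:safe}.

\subsection{Definition}

\begin{definition}
Let $R,T$ be unary and $S_1,\dots,S_k$ be binary relation symbols. Set
\begin{align*}
h_0&=\exists x\exists y\; R(x)\land S_1(x,y),\\
h_i&=\exists x\exists y\; S_i(x,y)\land S_{i+1}(x,y)\qquad(0<i<k),\\
h_k&=\exists x\exists y\; S_k(x,y)\land T(y).
\end{align*}
For a database $X$, let $\tau(X)=\{i\in V: X\models h_i\}$. For
$\varphi\subseteq2^V$, the \emph{$\HH$-query} $Q_\varphi$ holds on $X$ if and
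only if $\tau(X)\in\varphi$. If $\varphi$ is monotone, then $Q_\varphi$ is a
UCQ, called an \emph{$\HH^+$-query}.
\end{definition}

When $D$ is understood, we abbreviate $\lin(Q_\varphi,D)$ to $[\varphi]$. This
function simply tests whether $\tau(X)\in\varphi$. Hence
$[2^V\setminus\varphi]=\lnot[\varphi]$ and
$[\varphi\cup\psi]=[\varphi]\lor[\psi]$, and \emph{this disjunction is
deterministic whenever $\varphi$ and $\psi$ are disjoint}.

\subsection{Safety for the $\HH^+$-queries}

Let $\varphi$ be monotone and nondegenerate, and let $C_1,\dots,C_r$ be the
clauses of its minimized CNF. They are nonempty subsets of $V$ whose union
is~$V$. For $s\subseteq\{1,\dots,r\}$, put $d_s=\bigcup_{j\in s}C_j$. The sets
$d_s$, under reverse inclusion, form the \emph{CNF lattice}~$L$. Its M\"obius
values $\mu(x)=\mu_L(x,\emptyset)$ are the unique solution of
\begin{equation}
\label{eq:mobius}
  \sum_{y\in L,\ y\subseteq x}\mu(y)=\mathbf 1_{x=\emptyset}\qquad(x\in L).
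\end{equation}
For these queries, the criterion of Dalvi and Suciu reads as follows.

\begin{proposition}[\cite{DS12}; see also {\cite[Section~3.3]{BLRS17}}]
\label{prop:ds}
Let $\varphi$ be monotone. Then $Q_\varphi$ is safe if and only if $\varphi$ is
degenerate, or $\varphi$ is nondegenerate and $\mu(V)=0$.
\end{proposition}

The next fact is due to Monet~\cite[Section~3.2]{Mon20}, who derives it by
comparing probability polynomials. We compute it directly; the first step is
the usual proof of Rota's crosscut theorem~\cite{Rot64}.

\begin{lemma}
\label{lem:safe}
Let $\varphi$ be monotone. Then $Q_\varphi$ is safe if and only if
$\eul(\varphi)=0$.
\end{lemma}

\begin{proof}
If $\varphi$ does not depend on some variable, flipping that variable matches
the even members of $\varphi$ with the odd ones, so $\eul(\varphi)=0$. It
remains to show that $\eul(\varphi)=\mu(V)$ for nondegenerate~$\varphi$.

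The numbers $c(y)=\sum_{s:\,d_s=y}(-1)^{|s|}$ solve~\eqref{eq:mobius}. Indeed,
their sum over $y\subseteq x$ is the sum of $(-1)^{|s|}$ over all subsets $s$
of $\{j:C_j\subseteq x\}$, and for $x\in L$ this last set is empty exactly when
$x=\emptyset$. Thus $c=\mu$. Expanding the CNF now gives
\[
\eul(\varphi)
=\sum_{\nu\subseteq V}(-1)^{|\nu|}\prod_{j=1}^r
   \bigl(1-\mathbf 1_{\nu\cap C_j=\emptyset}\bigr)
=\sum_s(-1)^{|s|}\sum_{\nu\subseteq V\setminus d_s}(-1)^{|\nu|}
=c(V),
\]
because the inner sum is $1$ if $d_s=V$ and $0$ otherwise.
\end{proof}

\section{Circuits for Edges}
\label{sec:edge}

This section contains the only argument that looks at tuples. The query of an
edge ignores one of the $h_i$, and this lets us evaluate it in a single pass.

\begin{lemma}
\label{lem:edge}
Let $E=\{\nu,\nu\cup\{l\}\}$ be an edge. Given $D$, we can compute in polynomial
time a d-DNNF for $[E]$ of size linear in~$|D|$.
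\end{lemma}

\begin{proof}
We have to test whether $\tau(X)\setminus\{l\}=\nu$. Ignore tuples of relations
that the queries do not mention, and group the others as follows, where $a$ and
$b$ range over the domain of~$D$:
\begin{itemize}
\item \emph{row $a$} is $R(a)$, followed by $S_1(a,b),\dots,S_l(a,b)$ for each
$b$ in turn;
\item \emph{column $b$} is $T(b)$, followed by $S_{l+1}(a,b),\dots,S_k(a,b)$ for
each $a$ in turn.
\end{itemize}
Write down all rows and then all columns, omitting the tuples not in~$D$. This
gives a list $t_1,\dots,t_n$ in which each relevant tuple occurs once. Call two
tuples a \emph{witness} for $h_i$ if together they satisfy~$h_i$. Then:
\begin{quote}
$(*)$ If $t_p,t_j$ with $p<j$ are a witness for some $h_i$ with $i\neq l$, then
$t_p$ is the last tuple or the last unary tuple among $t_1,\dots,t_{j-1}$.
\end{quote}
Indeed, if $i=0$ then $l\geq1$, so the witness $R(a),S_1(a,b)$ lies in row~$a$,
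whose only unary tuple is its first. The case $i=k$ is the same with column~$b$.
Otherwise the witness is $S_i(a,b),S_{i+1}(a,b)$, and these are consecutive, in
row~$a$ if $i<l$ and in column~$b$ if $i>l$.

The \emph{state} of $X\subseteq D$ at time $j$ consists of the set
$\tau(X\cap\{t_1,\dots,t_j\})\setminus\{l\}$ and two bits. The bits record
whether $X$ contains the last tuple, and the last unary tuple, among
$t_1,\dots,t_j$; a bit is $0$ if there is no such tuple. There are $2^{k+2}$
possible states. By $(*)$, the state at time $j$ is determined by the state at
time $j-1$ and by whether $t_j\in X$: any newly completed witness consists of
$t_j$ and one of the two remembered tuples.

Let $g_{0,s}$ be the constant true for $s=(\emptyset,0,0)$, and false for the
other states. For $j\geq1$, let
\[
  g_{j,s}=\bigvee_{(s',\lambda)}\bigl(g_{j-1,s'}\land\lambda\bigr),
\]
where $(s',\lambda)$ ranges over the states $s'$ and literals
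$\lambda\in\{t_j,\lnot t_j\}$ that lead to state $s$ at time~$j$. Then $g_{j,s}$
mentions only $t_1,\dots,t_j$, and is true exactly when the state at time $j$
is~$s$. So the conjunctions are decomposable and the disjunctions are
deterministic. The output is the disjunction, again deterministic, of the four
gates $g_{n,s}$ whose state has set~$\nu$. Each tuple contributes a constant
number of gates and wires, which can be read off from the list.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

We can now prove Monet's theorem~\cite[Theorem~5.2]{Mon20}, together with a
description of the circuit.

\begin{theorem}
\label{thm:main}
Let $\varphi$ be any Boolean function on $V$ with $\eul(\varphi)=0$. Then
$Q_\varphi\in\ddptime$. Moreover, the circuit has size linear in $|D|$ and is a
deterministic disjunction of $|\varphi|/2$ negated d-DNNFs.
\end{theorem}

By Lemma~\ref{lem:safe}, this has the following consequence.

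\begin{corollary}
\label{cor:safe}
Every safe $\HH^+$-query is in $\ddptime$.
\end{corollary}

The proof of the theorem needs one fact about the hypercube.

\begin{lemma}[Gomory's argument]
\label{lem:gomory}
If $P$ is a mixed pair, then $2^V\setminus P$ is a disjoint union of edges.
\end{lemma}

\begin{proof}
Start with the list $\emptyset,\{0\}$. For $i=1,\dots,k$, append to the current
list its reversal, with $i$ added to every member. The result, the Gray code,
contains every valuation once. Consecutive valuations form an edge, and so do
the last and the first, which are $\{k\}$ and~$\emptyset$.

Parity alternates around this cycle. Deleting $P$ therefore leaves two arcs,
each with an even number of valuations, possibly zero. Split each arc into
consecutive pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eul(\varphi)=0$, the set $\varphi$ has as many even as odd members.
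Partition it, in any way, into mixed pairs $P_1,\dots,P_m$. By
Lemma~\ref{lem:gomory}, each $2^V\setminus P_j$ has a partition $M_j$ into
edges. None of these choices depends on~$D$. We obtain
\begin{equation}
\label{eq:main}
  \boxed{\;[\varphi]=\bigvee_{j=1}^{m}\ \lnot\bigvee_{E\in M_j}[E].\;}
\end{equation}
The $j$th inner disjunction is deterministic because the edges of $M_j$ are
disjoint, and its negation is~$[P_j]$. The outer disjunction is deterministic
because the $P_j$ are disjoint. Now substitute for each $[E]$ the d-DNNF of
Lemma~\ref{lem:edge}. The formula has constant size and adds no $\land$-gate, so
the result is a d-D of the stated form and size.
\end{proof}

\begin{example}
Take $k=3$ and
$\varphi_9=(0\lor3)\land(1\lor3)\land(2\lor3)\land(0\lor1\lor2)$, which defines
the query $q_9$ of~\cite{DS12}. Here is the Gray code, with the satisfying
valuations in bold:
\[
\emptyset,\ 0,\ 01,\ 1,\ 12,\ \mathbf{012},\ 02,\ 2,\ \mathbf{23},\
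\mathbf{023},\ \mathbf{0123},\ \mathbf{123},\ \mathbf{13},\ \mathbf{013},\
\mathbf{03},\ 3.
\]
Pair the bold entries from left to right. The first pair $\{012,23\}$ is the
complement of the edge $\{02,2\}$ from one arc, together with the six edges
\[
\{023,0123\},\quad\{123,13\},\quad\{013,03\},\quad\{3,\emptyset\},\quad
\{0,01\},\quad\{1,12\}
\]
from the other. Some of these edges lie inside $\varphi_9$, and this causes no
difficulty. The remaining three pairs are treated in the same way.
\end{example}

\section{Equivalences}
\label{sec:equiv}

Mixed pairs also give a short proof of the second main result
of~\cite{Mon20} (Theorem~6.2 there). Any two valuations of opposite parity can
be used together, so the canonical forms of the original proof are unnecessary.

\begin{theorem}
Let $\varphi,\varphi'$ be Boolean functions on the same set $V$, with
$\eul(\varphi)=\eul(\varphi')$. Then:
\begin{enumerate}
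\item[(a)] $\pqe(Q_\varphi)$ and $\pqe(Q_{\varphi'})$ are equivalent under
polynomial-time Turing reductions;
\item[(b)] $Q_\varphi\in\ddptime$ if and only if $Q_{\varphi'}\in\ddptime$;
\item[(c)] $Q_\varphi\in\ddpsize$ if and only if $Q_{\varphi'}\in\ddpsize$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be a mixed pair disjoint from a function~$\psi$. Then
\[
[\psi\cup P]=[\psi]\lor[P]\qquad\text{and}\qquad
[\psi]=\lnot\bigl(\lnot[\psi\cup P]\lor[P]\bigr),
\]
and both disjunctions are deterministic. By Theorem~\ref{thm:main}, we can
compute a d-D for $[P]$, and hence its probability, in polynomial time. So
(a)--(c) hold between $\psi$ and $\psi\cup P$. It now suffices to connect
$\varphi$ to $\varphi'$ by adding and removing mixed pairs.

Remove mixed pairs from each of the two functions for as long as possible. This
leaves sets $\psi,\psi'$ of $|\eul(\varphi)|$ valuations each, all of one common
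parity. If $\psi\neq\psi'$, choose $u\in\psi\setminus\psi'$,
$u'\in\psi'\setminus\psi$, and any valuation $w$ of the other parity. Adding
$\{u',w\}$ to $\psi$ and then removing $\{u,w\}$ replaces $u$ by~$u'$. Repeat
until the two sets agree.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:end}

Monet's theorem follows from one scan of the database and one cycle through the
hypercube. The proof leaves two related questions untouched.

The first is whether all safe $\HH^+$-queries have d-DNNFs of polynomial size.
The negations in~\eqref{eq:main} cannot be removed by a general procedure of
polynomial cost, since negating a d-DNNF can increase its size
exponentially~\cite{ABLV26}. The second is whether every safe UCQ lies in
$\ddptime$. The non-cancelling intersections conjecture~\cite{AMS24} was
proposed as a route to a positive answer. Wilhelm~\cite{Wil26} has refuted that
conjecture, but his refutation does not decide the question about circuits.

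\end{document}
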